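\documentclass[a4paper,10pt]{article}
\usepackage[textwidth=16cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\uu}{\bm{u}}
\newcommand{\one}{\bm{1}}
\newcommand{\Lag}{\mathcal{L}_\rho}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Proximal Inequality for Every Asynchronous Schedule\\
and a Distributed Method of Multipliers without Stopping Tests}
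\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that a method of multipliers run over a network does not need accurate primal minimizations, however unevenly the nodes work. Consider convex local costs coupled by a graph Laplacian, and any finite schedule of local updates in which every node appears, in any order and any number of times. It is proved that the whole schedule satisfies the same inequality as a single proximal gradient step, with no error term, in a diagonal metric that does not depend on the costs. As a consequence, the method of multipliers with any repeated schedule solves convex problems with private constraints at rate $O(1/k)$. It uses the full multiplier step, and it needs no stopping test and no global information on the network. Every schedule can also be accelerated as if it were a gradient step. For nonconvex costs and constraints, a fixed penalty parameter gives local linear convergence under the usual second order conditions and, for equality constraints, vanishing KKT residuals from any feasible starting point. Two examples show that convergence can fail if the schedule changes freely or if the consensus constraints are replaced by general linear ones.
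\end{abstract}

\section{Introduction}
The method of multipliers is a natural tool for networks in which costs and constraints are private. Its multiplier step is local, and its primal step can be approximated by letting each node update its own variable when it is ready. The difficulty is to decide when the primal phase may end, since classical theory asks for an accurate minimization of the whole augmented Lagrangian~\cite{Rock,Bert}.

One approach is to enforce such accuracy. In the ASYMM algorithm of Farina, Garulli, Giannitrapani and Notarstefano~\cite{ASYMM}, which is the starting point of this work, the nodes test their local gradients and combine the outcomes through a distributed logic-AND. This requires a bound on the graph diameter, and information has to cross the network before each multiplier step. In~\cite{JMX}, for strongly convex costs, the test is replaced by a sufficiently large number of inner iterations, which depends on the condition number and on the spectral gap. Related bounds for quadratic programs are given in~\cite{CG}.

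At the opposite extreme, each node is updated exactly once per multiplier step. This is the multi-block Alternating Direction Method of Multipliers (ADMM), which may diverge for general linear constraints~\cite{CHYY}. For consensus constraints, convergent schemes of this type are known~\cite{WO12,ZH}, and the graph splitting methods of~\cite{BCN} also use each node exactly once per iteration.

Methods that let the nodes work at different rates usually rely on random activations~\cite{IBCH,WO13,WYLYS}, or on stepsizes that decrease with the level of asynchrony~\cite{TSS}. The stepsizes in~\cite{WLMJ} are free from this restriction, but the limit solves a penalized problem instead of the original one.

The question behind all these works is what an unfinished, irregular sequence of local updates achieves. A proximal gradient step $\x\mapsto\x^+$ on a convex function $F$ satisfies
\begin{equation}\label{eq:five}
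F(\x^+)-F(\uu)\le\tfrac12\norm{\x-\uu}_D^2-\tfrac12\norm{\x^+-\uu}_D^2\qquad\text{for all }\uu,
\end{equation}
where $D$ is the inverse stepsize. The two norms are the same, so the inequality telescopes. Primal-dual and accelerated methods are built on this fact. Similar statements are known for special orders of block updates. They include the five-point property of alternating minimization between two blocks~\cite{CT,CP}, and the proximal interpretation of a symmetric Gauss--Seidel sweep when only one block is not quadratic~\cite{LST}.

The main contribution of this paper is that, on a network, \eqref{eq:five} holds for \emph{every} schedule of local updates (Theorem~\ref{thm:main}). All local costs may be nonsmooth, some nodes may be updated arbitrarily more often than others, and no stepsize is reduced on this account. The matrix $D$ is diagonal and independent of the costs. It is a stationary measure of a random walk that traverses the schedule backward in time. To the best of the author's knowledge, no such result was available for general schedules.

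Therefore the multiplier step only needs the schedule to be repeated, and this can be enforced between neighbors. The resulting method converges for convex problems with every penalty parameter (Theorem~\ref{thm:convex}). For nonconvex problems it converges locally at a linear rate under the regularity and second order conditions adopted in~\cite{ASYMM}, and a nonlocal result holds for equality constraints (Theorem~\ref{thm:nonconvex}).

Section~\ref{sec:setup} describes the problem and Section~\ref{sec:algorithm} the algorithm. Section~\ref{sec:analysis} contains the main inequality and its consequences for convex problems. Nonconvex problems are treated in Section~\ref{sec:nonconvex}, two counterexamples are given in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} concludes the paper.

\section{Set-up and Preliminaries}\label{sec:setup}

\subsection{Notation and definitions}
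A bold letter $\x=(x_1,\dots,x_N)$ denotes a stack of vectors of $\R^n$, on which $N\times N$ matrices act blockwise. The stack of $N$ copies of $x$ is $\one\otimes x$. For $D=\diag(D_1,\dots,D_N)$ with $D_i\ge0$, let $\norm{\x}_D^2=\sum_iD_i\norm{x_i}^2$. For a proper closed convex function $\psi$, $\prox_\psi(x)$ is the minimizer of $\psi(\cdot)+\frac12\norm{\cdot-x}^2$.

\subsection{Distributed Optimization Problem}
The network is a connected undirected graph with nodes $1,\dots,N$, where $N\ge2$. The set $\EE$ contains each edge once, with an arbitrary orientation, and $\NN_i$ is the set of neighbors of $i$. The problem is
\begin{equation}\label{pb:main}
\min_{x\in\R^n}\ \sum_{i=1}^Nf_i(x)\qquad\text{subject to}\quad h_i(x)=0,\quad g_i(x)\le0,\quad i=1,\dots,N,
\end{equation}
where only node $i$ knows $f_i$ and the vector functions $h_i,g_i$. The following assumption is used in Section~\ref{sec:convex} and dropped in Section~\ref{sec:nonconvex}.

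\begin{assumption}[Convexity]\label{asm:convex}
Each $f_i:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex, each $h_i$ is affine, and the components of $g_i$ are finite convex functions.
\end{assumption}

\subsection{Equivalent Formulation and Method of Multipliers}
Give each node a copy $x_i$ of the variable and define
\[
f(\x)=\sum_if_i(x_i),\qquad
G(\x)=\big([x_i-x_j]_{(i,j)\in\EE},\ [h_i(x_i)]_i,\ [g_i(x_i)]_i\big).
\]
Let $K$ be the cone of multipliers $\theta=(\nu,\lambda,\mu)$ with $\mu\ge0$, partitioned as $G$, and let $\Pi$ be the projection onto $K$. Problem~\eqref{pb:main} amounts to minimizing $f(\x)$ subject to $\Pi(G(\x))=0$. The augmented Lagrangian with penalty $\rho>0$ is
\begin{equation}\label{eq:AL}
\Lag(\x,\theta)=\max_{\eta\in K}\Big\{f(\x)+\ip{\eta}{G(\x)}-\frac{\norm{\eta-\theta}^2}{2\rho}\Big\}
=f(\x)+\frac{\norm{\Pi(\theta+\rho G(\x))}^2-\norm\theta^2}{2\rho}.
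\end{equation}
The maximizer $\Pi(\theta+\rho G(\x))$ is the usual multiplier update. A \emph{saddle point} is a pair $(\x^\star,\theta^\star)$ with $\x^\star$ feasible, $\theta^\star\in K$, and $f(\x)+\ip{\theta^\star}{G(\x)}\ge f(\x^\star)$ for all $\x$.

\section{Method of Multipliers with an Arbitrary Schedule}\label{sec:algorithm}

\subsection{Asynchronous relaxation}
Let $a_{ij}=a_{ji}$ be positive for neighboring nodes and zero otherwise. Set $d_i=\sum_ja_{ij}$ and let $Q$ be the Laplacian, $(Q\x)_i=\sum_ja_{ij}(x_i-x_j)$. Consider
\begin{equation}\label{eq:F}
F(\x)=\sum_{i=1}^N\big(\phi_i(x_i)+\psi_i(x_i)\big)+\tfrac12\ip{\x}{Q\x},
\end{equation}
where $\phi_i$ is convex with $\ell_i$-Lipschitz gradient and $\psi_i$ is proper, closed and convex.

A \emph{schedule} is a finite sequence $\Sch=(S_1,\dots,S_T)$ of sets of nodes whose union contains all nodes. It has $m$ \emph{rounds} if it is a concatenation of $m$ schedules. Running $\Sch$ on $F$ from $\x^0$ means setting, for $t=1,\dots,T$,
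\begin{equation}\label{eq:step}
x_i^t=\begin{cases}
\prox_{\psi_i/L_i}\Big(x_i^{t-1}-\frac1{L_i}\big(\nabla\phi_i(x_i^{t-1})+(Q\x^{t-1})_i\big)\Big),&i\in S_t,\\
x_i^{t-1},&i\notin S_t.
\end{cases}
\end{equation}

\begin{assumption}[Local stepsizes]\label{asm:step}
For some $\gamma\ge0$, one has $L_i\ge\ell_i+d_i+\sum_{j\in S_t}a_{ij}+\gamma$ for all $t$ and all $i\in S_t$.
\end{assumption}

The choice $L_i=\ell_i+2d_i+\gamma$ works for all schedules. If neighbors are never active together, $L_i=\ell_i+d_i$ is allowed. In that case, taking $\phi_i=0$ and $\ell_i=0$ turns \eqref{eq:step} into the exact minimization of $F$ in $x_i$. Taking $\psi_i=0$ gives the local gradient steps of~\cite{ASYMM}.

\subsection{Distributed optimization algorithm}
Under Assumption~\ref{asm:convex}, $\Lag(\cdot,\theta)$ has the form \eqref{eq:F} with $a_{ij}=\rho$ on the edges. Its local terms may be split between $\phi_i$ and $\psi_i$ in any way for which $\ell_i$ does not depend on $\theta$. For instance, $\phi_i=0$ is always possible. The method studied here is Algorithm~\ref{alg:mm}.

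\begin{algorithm}[h]
\caption{Method of multipliers with schedule $\Sch$}\label{alg:mm}
\begin{algorithmic}
\State choose $\x(0)$ and $\theta(0)\in K$
\For{$k=0,1,\dots$}
\State $\x(k+1)\gets$ result of running $\Sch$ on $\Lag(\cdot,\theta(k))$ from $\x(k)$
\State $\theta(k+1)\gets\Pi\big(\theta(k)+\rho G(\x(k+1))\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

One pass of the loop is called a \emph{cycle}. No node has to know $\Sch$. For each of its own updates, node $i$ only stores how many updates of each neighbor precede it in the cycle, and it performs the update as soon as those values have arrived. After its last update, and after receiving the last values of its neighbors, it updates $\lambda_i$, $\mu_i$ and the multipliers of its edges. It then enters the next cycle. Both endpoints of an edge compute the same multiplier. The dependencies are acyclic, so there is no deadlock, and finite computation or transmission delays do not alter the iterates.

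The schedule can be recorded during a first cycle in which each node performs as many updates as it likes, at least one. Fast parts of the network then keep their higher update rate in all later cycles.

\begin{remark}
The gradient bound of \cite[Lemma~9]{ASYMM} is not used below, and it does not hold as stated. For $\Phi(y)=y_1^2+y_1y_2+y_2^2$, a coordinate step with stepsize $1/2$ annihilates the corresponding partial derivative. From $(0,1)$, both local tests are thus passed with zero tolerance after two steps, while $\nabla\Phi=(-3/4,0)$.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}
It is first shown that every schedule satisfies \eqref{eq:five}. The inequality is then combined with the multiplier step.

\subsection{A proximal inequality for every schedule}
Given $q\in\R^N$ with nonnegative entries, define backward in time
\begin{equation}\label{eq:back}
p^T=q,\qquad
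w_i^t=\begin{cases}p_i^t/L_i,&i\in S_t,\\0,&i\notin S_t,\end{cases}\qquad
p^{t-1}=p^t-Qw^t,\qquad c^t=\sum_{r=t+1}^Tw^r.
\end{equation}
With $s_i=L_i-d_i\ge0$, the recursion reads
\begin{equation}\label{eq:mass}
p_i^{t-1}=\sum_ja_{ij}w_j^t+\begin{cases}s_iw_i^t,&i\in S_t,\\p_i^t,&i\notin S_t.\end{cases}
\end{equation}
Hence all these vectors are nonnegative, $\sum_ip_i^t$ does not depend on $t$, and
\begin{equation}\label{eq:balance}
p^t+Qc^t=q,\qquad t=0,\dots,T.
\end{equation}
One may think of $p^t$ as the mass of a random walk that goes through the schedule in reverse and can move only from an active node. Such backward measures are the absolute probability sequences used to study consensus~\cite{TN}. The next proof combines them with a comparison point that is pulled toward the iterates, a device from the last-iterate analysis of subgradient methods~\cite{ZG}. Here each node pulls at its own rate, and \eqref{eq:balance} cancels the mismatch between the rates.

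\begin{lemma}\label{lem:general}
Let Assumption~\ref{asm:step} hold and let all entries of $q$ be positive. Then all entries of $c^0$ are positive and, for all $\x^0$ and $\uu$,
\[
F(\x^T)-F(\uu)\le\sum_{i=1}^N\frac1{2c_i^0}\Big(p_i^0\norm{x_i^0-u_i}^2-q_i\norm{x_i^T-u_i}^2-\gamma\sum_{t=1}^Tw_i^t\norm{x_i^t-x_i^{t-1}}^2\Big).
\]
\end{lemma}

\begin{proof}
At the last activation of node $i$ one has $p_i^t\ge q_i>0$, by \eqref{eq:mass}. Thus $c_i^{t-1}>0$ whenever $i\in S_t$, and $c_i^0>0$. It can be assumed that $F(\uu)$ is finite. Set $\uu^0=\uu$, $v_i^0=(x_i^0-u_i)/c_i^0$, and
\[
v_i^t=\begin{cases}(x_i^t-u_i^{t-1})/c_i^{t-1},&i\in S_t,\\v_i^{t-1},&i\notin S_t,\end{cases}
\qquad u_i^t=u_i^{t-1}+w_i^tv_i^t.
\]
By induction, $x_i^t-u_i^t=c_i^tv_i^t$ for all $i$ and $t$. In particular, $\uu^T=\x^T$. The goal is to show that
\[
E_t=2F(\uu^t)+\sum_ip_i^tc_i^t\norm{v_i^t}^2
\]
decreases. Fix $t$ and write $S=S_t$, $w=w^t$, $c=c^{t-1}$, $v=v^{t-1}$, $y=v^t$. For $i\in S$,
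\begin{equation}\label{eq:dictionary}
x_i^{t-1}-u_i^{t-1}=c_iv_i,\qquad x_i^t-u_i^{t-1}=c_iy_i,\qquad x_i^t-x_i^{t-1}=c_i(y_i-v_i),
\end{equation}
and the first identity holds for all nodes.

Let $i\in S$ and $F_i=\phi_i+\psi_i$. The optimality condition of \eqref{eq:step} is
\[
s_i(x_i^{t-1}-x_i^t)+\sum_ja_{ij}(x_j^{t-1}-x_i^t)\in\nabla\phi_i(x_i^{t-1})+\partial\psi_i(x_i^t).
\]
Convexity, the Lipschitz continuity of $\nabla\phi_i$ and \eqref{eq:dictionary} then give
\[
F_i(x_i^t)-F_i(u_i^{t-1})\le c_i\sum_ja_{ij}\ip{x_j^{t-1}-x_i^t}{y_i}
+\frac{s_ic_i^2}2\big(\norm{v_i}^2-\norm{y_i}^2\big)-\frac{(s_i-\ell_i)c_i^2}2\norm{y_i-v_i}^2.
\]
The point $u_i^t$ is a convex combination of $u_i^{t-1}$ and $x_i^t$, with weight $w_i/c_i$ on the latter. So $F_i(u_i^t)-F_i(u_i^{t-1})$ is at most $w_i/c_i$ times the right hand side. For the coupling term, expanding the squares on each edge gives
\[
\ip{\uu^t}{Q\uu^t}-\ip{\uu^{t-1}}{Q\uu^{t-1}}
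=\sum_{i\in S}w_i\Big(2\ip{(Q\uu^{t-1})_i}{y_i}+(Qw)_i\norm{y_i}^2\Big)+Y,
\]
where $Y=\sum_{(i,j)\in\EE}a_{ij}w_iw_j\norm{y_i-y_j}^2$. By \eqref{eq:dictionary},
\[
(Q\uu^{t-1})_i+\sum_ja_{ij}(x_j^{t-1}-x_i^t)=\sum_ja_{ij}c_jv_j-d_ic_iy_i.
\]
Therefore
\begin{multline}\label{eq:dF}
2F(\uu^t)-2F(\uu^{t-1})\le Y+\sum_{i\in S}w_i\Big(2\sum_ja_{ij}c_j\ip{v_j}{y_i}+s_ic_i\norm{v_i}^2\\
+\big((Qw)_i-2d_ic_i-s_ic_i\big)\norm{y_i}^2-(s_i-\ell_i)c_i\norm{y_i-v_i}^2\Big).
\end{multline}
By \eqref{eq:mass} and the symmetry of the weights, the second term of $E_t$ changes by
\begin{equation}\label{eq:dP}
\sum_{i\in S}w_i\Big(L_i(c_i-w_i)\norm{y_i}^2-s_ic_i\norm{v_i}^2-\sum_ja_{ij}c_j\norm{v_j}^2\Big).
\end{equation}
Add \eqref{eq:dF} and \eqref{eq:dP} and complete the squares $\norm{v_j-y_i}^2$. The remaining coefficient of $w_i\norm{y_i}^2$ is
\[
\sum_ja_{ij}c_j-d_ic_i+(Qw)_i-L_iw_i=-(Qc^t)_i-p_i^t=-q_i,
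\]
by \eqref{eq:balance}. Hence
\begin{equation}\label{eq:dE}
E_t-E_{t-1}\le Y-\sum_{i\in S}w_i\Big(q_i\norm{y_i}^2+\sum_ja_{ij}c_j\norm{v_j-y_i}^2+(s_i-\ell_i)c_i\norm{y_i-v_i}^2\Big).
\end{equation}

Only edges with both endpoints in $S$ contribute to $Y$. By Assumption~\ref{asm:step}, $s_i-\ell_i\ge\gamma+\sum_{j\in S}a_{ij}$. So, for each such edge, the sum in \eqref{eq:dE} contains $a_{ij}$ times
\[
c_j\big(w_i\norm{v_j-y_i}^2+w_j\norm{v_j-y_j}^2\big)+c_i\big(w_i\norm{v_i-y_i}^2+w_j\norm{v_i-y_j}^2\big).
\]
If $w_iw_j>0$, each bracket is at least $w_iw_j\norm{y_i-y_j}^2/(w_i+w_j)$, and $c_i+c_j\ge w_i+w_j$. These terms absorb $Y$, and it follows that
\[
E_t-E_{t-1}\le-\sum_{i\in S}w_i\big(q_i\norm{y_i}^2+\gamma c_i\norm{y_i-v_i}^2\big)
\le-\sum_iw_i^t\Big(q_i\norm{v_i^t}^2+\frac\gamma{c_i^0}\norm{x_i^t-x_i^{t-1}}^2\Big).
\]
Now sum over $t$. One has $E_T=2F(\x^T)$ and $E_0=2F(\uu)+\sum_ip_i^0\norm{x_i^0-u_i}^2/c_i^0$. Moreover, $\sum_tw_i^tv_i^t=x_i^T-u_i$ and $\sum_tw_i^t=c_i^0$. Jensen's inequality gives $\sum_tw_i^t\norm{v_i^t}^2\ge\norm{x_i^T-u_i}^2/c_i^0$, which completes the proof.
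\end{proof}

The main result follows by choosing $q$ so that the two norms in Lemma~\ref{lem:general} coincide.

\begin{theorem}\label{thm:main}
Let $\Sch$ be any schedule and let Assumption~\ref{asm:step} hold. There are a diagonal matrix $D\succeq0$ and weights $w_i^t\ge0$ with $\sum_tw_i^t=1$ for every $i$, depending only on $(a_{ij})$, $(L_i)$ and $\Sch$, such that for every $F$ of the form \eqref{eq:F} and all $\x^0,\uu$,
\begin{equation}\label{eq:main}
F(\x^T)-F(\uu)\le\tfrac12\norm{\x^0-\uu}_D^2-\tfrac12\norm{\x^T-\uu}_D^2-\frac\gamma2\sum_{t,i}w_i^t\norm{x_i^t-x_i^{t-1}}^2.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $D_i\le L_i$ for all $i$, and $\sum_iD_i\le\frac1m\sum_iL_i$ if $\Sch$ has $m$ rounds;
\item[(ii)] if $\gamma>0$, then $D\succ0$ and $w_i^t>0$ whenever $i\in S_t$;
\item[(iii)] no other diagonal matrix makes the map $\x^0\mapsto\x^T$ satisfy \eqref{eq:five} for all such $F$.
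\end{enumerate}
\end{theorem}

\begin{proof}
The linear map $q\mapsto p^0$ preserves nonnegativity and total mass. Hence it has a nonzero fixed vector $q\ge0$. For this vector \eqref{eq:balance} gives $Qc^0=0$, so all entries of $c^0$ are equal, since the graph is connected. Their common value is positive, because $q_i>0$ implies $c_i^0>0$. Scale $q$ so that $c_i^0=1$ for all $i$, and set $D=\diag(q)$. The quantities in \eqref{eq:back} are linear in $q$. Applying Lemma~\ref{lem:general} to $q+\epsilon\one$ and letting $\epsilon\downarrow0$ gives \eqref{eq:main}.

(i) At the last activation of $i$, $q_i\le p_i^t=L_iw_i^t\le L_i$. Similarly, if a round ends at step $r$, then $L_iw_i^t\ge p_i^r$ at the last activation of $i$ in that round. So each round contributes at least $\sum_ip_i^r=\sum_iD_i$ to the total $\sum_{t,i}L_iw_i^t=\sum_iL_i$.

(ii) Now $s_i>0$, so by \eqref{eq:mass} $p_i^t>0$ implies $p_i^{t-1}>0$. Since $c_i^0=1$, some $p_i^t$ is positive. Then $q_i=p_i^0>0$, and consequently $p_i^t>0$ for all $t$.

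(iii) Take $\psi_i=0$ and $\phi_i(x)=\ip{b_i}{x}$. For $\uu=\one\otimes u$, both sides of \eqref{eq:five} are affine in $u$, so their slopes agree: $\sum_iD_i(x_i^0-x_i^T)=\sum_ib_i$. This determines $D$ provided that, for $\x^0=0$, the linear map $\bm b\mapsto\x^T$ is invertible. By Assumption~\ref{asm:step}, each step decreases $F$ by at least $\frac12\sum_iL_i\norm{x_i^t-x_i^{t-1}}^2$. Thus $\x^T=0$ implies that no node has moved, which forces $\bm b=0$.
\end{proof}

\begin{remark}
For $m$ synchronous steps, $D=\diag(L_i)/m$ and \eqref{eq:main} is the classical proximal gradient bound. For one sweep of exact minimizations, $D_i$ is the sum of $a_{ij}$ over the neighbors that precede $i$. For exact minimizations in the order $2,1,2,3$ on the path $1$--$2$--$3$ with unit weights, $D=\diag(\frac12,0,1)$. In general $D$ depends on the whole schedule, but the nodes never need to compute it.
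\end{remark}

A first consequence is that the acceleration of Nesterov, in the form given in~\cite{BT}, applies to any schedule.

\begin{corollary}\label{cor:acc}
Let Assumption~\ref{asm:step} hold and let $\x^\star$ minimize $F$. Set $\x(-1)=\x(0)$, and let $\x(k+1)$ be the result of running $\Sch$ on $F$ from $\x(k)+\frac{k-1}{k+2}(\x(k)-\x(k-1))$. Then, for $k\ge1$,
\[
F(\x(k))-F(\x^\star)\le\frac{2\norm{\x(0)-\x^\star}_D^2}{(k+1)^2}.
\]
\end{corollary}

\begin{proof}
Let $\tau_k=(k+1)/2$ and $\bm z(k)=\x(k-1)+\tau_k(\x(k)-\x(k-1))$. Use \eqref{eq:main} with $\uu=\x(k)+(\x^\star-\x(k))/\tau_{k+1}$ and multiply by $\tau_{k+1}^2$. Convexity and $\tau_{k+1}^2-\tau_{k+1}\le\tau_k^2$ show that $\tau_k^2(F(\x(k))-F(\x^\star))+\frac12\norm{\bm z(k)-\x^\star}_D^2$ is nonincreasing for $k\ge1$. By \eqref{eq:main}, its value at $k=1$ is at most $\frac12\norm{\x(0)-\x^\star}_D^2$.
\end{proof}

\subsection{Convergence without a stopping test}\label{sec:convex}
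Consider one cycle of Algorithm~\ref{alg:mm}, from $(\x,\theta)$ to $(\x^+,\theta^+)$, and define $R\ge0$ by
\[
R^2=\sum_{t=1}^T\norm{\x^t-\x^{t-1}}^2+\norm{\theta^+-\theta}^2.
\]

\begin{lemma}\label{lem:cycle}
Let Assumptions~\ref{asm:convex} and~\ref{asm:step} hold. Let $\bar\x$ be feasible with $f(\bar\x)$ finite, let $\eta\in K$, and set $V(\x,\theta)=\frac12\norm{\x-\bar\x}_D^2+\frac1{2\rho}\norm{\theta-\eta}^2$. Then
\begin{equation}\label{eq:cycle}
f(\x^+)-f(\bar\x)+\ip{\eta}{G(\x^+)}+\kappa R^2\le V(\x,\theta)-V(\x^+,\theta^+).
\end{equation}
The constant $\kappa\ge0$ depends only on the graph, $\rho$, $(L_i)$, $\gamma$ and $\Sch$. It is positive if $\gamma>0$.
\end{lemma}

\begin{proof}
The function maximized in \eqref{eq:AL} is strongly concave. Hence, for all $\eta'\in K$,
\begin{equation}\label{eq:concave}
f(\x^+)+\ip{\eta'}{G(\x^+)}-\frac{\norm{\eta'-\theta}^2}{2\rho}\le\Lag(\x^+,\theta)-\frac{\norm{\eta'-\theta^+}^2}{2\rho}.
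\end{equation}
It is therefore enough to prove that $W\le-\kappa R^2$, where
\[
W=\Lag(\x^+,\theta)-f(\bar\x)-\tfrac12\norm{\x-\bar\x}_D^2+\tfrac12\norm{\x^+-\bar\x}_D^2.
\]
Feasibility gives $\ip{\eta'}{G(\bar\x)}\le0$ on $K$, so $\Lag(\bar\x,\theta)\le f(\bar\x)$. Theorem~\ref{thm:main} with $\uu=\bar\x$ yields
\begin{equation}\label{eq:W1}
W\le-\frac\gamma2\sum_{t,i}w_i^t\norm{x_i^t-x_i^{t-1}}^2,
\end{equation}
which proves the claim with $\kappa=0$.

Next take $\uu=(\x^+ +\bar\x)/2$. By convexity and \eqref{eq:concave},
\[
2\Lag(\uu,\theta)\le\Lag(\x^+,\theta)+f(\bar\x)-\min_{\eta'}\frac{\norm{\eta'-\theta^+}^2+\norm{\eta'-\theta}^2}{2\rho},
\]
and the minimum equals $\norm{\theta^+-\theta}^2/(4\rho)$. Theorem~\ref{thm:main} with this $\uu$ gives
\begin{equation}\label{eq:W2}
W\le\tfrac12\norm{\x^+-\x}_D^2-\frac{\norm{\theta^+-\theta}^2}{4\rho}.
\end{equation}
If $\gamma>0$, by Theorem~\ref{thm:main}(ii) the sum in \eqref{eq:W1} dominates a positive multiple of $\sum_t\norm{\x^t-\x^{t-1}}^2$, and hence one of $\norm{\x^+-\x}_D^2$. A convex combination of \eqref{eq:W1} and \eqref{eq:W2}, with a small weight on the latter, gives $\kappa>0$.
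\end{proof}

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{asm:convex} and~\ref{asm:step} hold and let $(\x^\star,\theta^\star)$ be a saddle point. Run Algorithm~\ref{alg:mm} with any schedule and any $\rho>0$. Set $\hat\x(k)=\frac1k\sum_{j=1}^k\x(j)$ and
\[
\beta=\tfrac12\norm{\x(0)-\x^\star}_D^2+\frac{(\norm{\theta(0)}+\norm{\theta^\star}+1)^2}{2\rho}.
\]
Then, for all $k\ge1$,
\begin{equation}\label{eq:rate}
\norm{\Pi(G(\hat\x(k)))}\le\frac\beta k,\qquad
-\frac{\beta\norm{\theta^\star}}k\le f(\hat\x(k))-f(\x^\star)\le\frac\beta k.
\end{equation}
If $\gamma>0$, the sequence $(\x(k),\theta(k))$ converges to a saddle point.
\end{theorem}

\begin{proof}
Sum \eqref{eq:cycle} with $\bar\x=\x^\star$ and use convexity. Writing $\hat G=G(\hat\x(k))$, one obtains
\[
f(\hat\x(k))-f(\x^\star)+\ip\eta{\hat G}\le\beta/k\qquad\text{for all $\eta\in K$ with }\norm\eta\le\norm{\theta^\star}+1.
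\]
The choice $\eta=0$ gives the upper bound on the cost. If $\Pi(\hat G)\neq0$, the choice $\eta=\theta^\star+\Pi(\hat G)/\norm{\Pi(\hat G)}$ and the saddle point inequality give the bound on infeasibility. The lower bound follows from the saddle point inequality and $\ip{\theta^\star}{\hat G}\le\norm{\theta^\star}\norm{\Pi(\hat G)}$.

Let $\gamma>0$, so that $D\succ0$ and $\kappa>0$. If $(\bar\x,\eta)$ is any saddle point, \eqref{eq:cycle} shows that $V$ decreases by at least $\kappa R^2$ in each cycle. Hence the sequence is bounded and $R\to0$. Let $(\tilde\x,\tilde\theta)$ be a limit point. Then $\tilde\theta=\Pi(\tilde\theta+\rho G(\tilde\x))$, so $\tilde\x$ is feasible and $\ip{\tilde\theta}{G(\tilde\x)}=0$.

The optimality conditions of the last updates of the nodes provide a subgradient of $\Lag(\cdot,\theta(k))$ at $\x(k+1)$ with norm $O(R)$. By lower semicontinuity, $\tilde\x$ minimizes $\Lag(\cdot,\tilde\theta)$. As a function of $G$, the last term of \eqref{eq:AL} has a $\rho$-Lipschitz gradient, which equals $\tilde\theta$ at $G(\tilde\x)$. Thus
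\[
\Lag(\x,\tilde\theta)\le f(\x)+\ip{\tilde\theta}{G(\x)}+\tfrac\rho2\norm{G(\x)-G(\tilde\x)}^2,
\]
with equality at $\tilde\x$. The last term is $O(\norm{\x-\tilde\x}^2)$ near $\tilde\x$, so $\tilde\x$ also minimizes the convex function $f+\ip{\tilde\theta}{G}$. Hence $(\tilde\x,\tilde\theta)$ is a saddle point. The corresponding $V$ is nonincreasing and tends to zero along a subsequence, so it tends to zero.
\end{proof}

Since $D_i\le L_i$, the bounds \eqref{eq:rate} are uniform over all schedules. The same proof allows the schedule to change, provided that the changes are rare or the cycles become long.

\begin{corollary}\label{cor:change}
In Theorem~\ref{thm:convex}, let cycle $j$ use a schedule $\Sch_j$ with $m_j$ rounds that satisfies Assumption~\ref{asm:step}. Suppose that $\norm{x_i(j)-x_i^\star}\le\Delta$ for all $i,j$, as is the case for some $\Delta$ when the $f_i$ have bounded domains. Let $\mathcal J$ consist of $0$ and of all $j\geq1$ with $\Sch_j\ne\Sch_{j-1}$. Then \eqref{eq:rate} holds with the first term of $\beta$ replaced by
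\[
\frac{\Delta^2}2\Big(\sum_iL_i\Big)\sum_{j\in\mathcal J,\ j<k}\frac1{m_j}.
\]
In particular, the errors in \eqref{eq:rate} tend to zero if $\mathcal J$ has density zero or if $m_j\to\infty$.
\end{corollary}

\begin{proof}
When \eqref{eq:cycle} is summed, the initial primal term of cycle $j$ cancels unless $j\in\mathcal J$. The remaining ones are bounded by Theorem~\ref{thm:main}(i).
\end{proof}

\section{Dealing with Nonconvex Problems}\label{sec:nonconvex}
Assume now only that $f_i,h_i,g_i$ are of class $C^2$. In Algorithm~\ref{alg:mm}, let each active node perform the gradient step
\begin{equation}\label{eq:grad}
x_i\gets x_i-\frac1{\rho L_i}\nabla_{x_i}\Lag(\x,\theta),
\end{equation}
where $L_i$ does not depend on $\rho$. At a feasible point $x$ of \eqref{pb:main}, let $J_i(x)$ be the Jacobian of $h_i$ and of the active components of $g_i$. The stepsizes are called \emph{admissible at $x$} if
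\[
L_i>\norm{J_i(x)}^2+|\NN_i|+|\NN_i\cap S_t|\qquad\text{for all $t$ and all }i\in S_t.
\]
The point $x$ is \emph{regular} if the rows of $J_1(x),\dots,J_N(x)$, taken together, are linearly independent. A KKT point satisfies the \emph{second order sufficient condition} if the Hessian of the Lagrangian of \eqref{pb:main} is positive on all nonzero directions of the critical cone. Strict complementarity is not required.

\begin{theorem}\label{thm:nonconvex}
Let $\Sch$ be any schedule and run Algorithm~\ref{alg:mm} with the steps \eqref{eq:grad}.
\begin{enumerate}
\item[(a)] Let $x^\star$ be a regular KKT point of \eqref{pb:main} that satisfies the second order sufficient condition and at which the stepsizes are admissible. Let $\theta^\star$ be a KKT multiplier for the equivalent formulation. There is $\bar\rho$ such that, for every $\rho\ge\bar\rho$ and every starting pair close enough to $(\one\otimes x^\star,\theta^\star)$, the iterates converge linearly to a KKT pair with primal part $\one\otimes x^\star$.
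\item[(b)] Suppose that there are no inequality constraints, and start from $\x(0)=\one\otimes x_0$ and $\theta(0)=0$, with $x_0$ feasible. Assume that the set
\[
X=\Big\{x\text{ feasible}:\ \sum_if_i(x)\le\sum_if_i(x_0)+1\Big\}
\]
is compact, that its points are regular, and that the stepsizes are admissible on $X$. There is $\bar\rho$ such that, for every $\rho\ge\bar\rho$, the iterates are bounded and
\[
\sum_{k=0}^\infty\Big(\norm{\nabla f(\x(k))+G'(\x(k))^\top\theta(k)}^2+\norm{G(\x(k))}^2\Big)<\infty.
\]
In particular, every limit point is a KKT pair.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

The threshold $\bar\rho$ depends on the problem, the graph, the stepsizes and the schedule. The uniformity over schedules obtained in the convex case is not claimed here.

\section{Counterexamples}\label{sec:examples}
The first example concerns the repetition of the schedule, and the second one the form of the constraints. In both, a convergent method is made divergent by adding primal updates.

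\subsection{A schedule that changes}
Let $N=n=2$ and $\rho=1$. Let $f_1$ and $f_2$ be the indicator functions of the lines spanned by $(\cos\alpha,\sin\alpha)$ and $(1,0)$, with $0<\alpha<\pi/2$. A sweep consists of the exact minimization in $x_1$, followed by the one in $x_2$.

Suppose that $x_2=(y\cot\alpha,0)$ and $\nu=(0,b)$. A sweep replaces $y$ by $y'=y\cos^2\alpha-b\sin^2\alpha$ and leaves $x_1-x_2=(0,y')$. Hence a cycle of $j$ sweeps acts on $(y,b)$ by the matrix
\[
M_\zeta=\begin{bmatrix}\zeta&\zeta-1\\\zeta&\zeta\end{bmatrix},\qquad\zeta=\cos^{2j}\alpha.
\]
Given any $m\ge1$, choose $\alpha$ such that $\cos^{2m}\alpha=3/4$, and use periodically cycles of $m,m,m,8m$ sweeps. One period acts by $M_\zeta M_{3/4}^3$, where
\[
\zeta=(3/4)^8,\qquad M_{3/4}^3=\begin{bmatrix}0&-3/8\\9/8&0\end{bmatrix}.
\]
The characteristic polynomial of this product takes the value $(75\zeta-8)/64<0$ at $-1$. So there is an eigenvalue smaller than $-1$, and the iterates can diverge geometrically. When the schedule changes freely, no fixed lower bound on the number of rounds ensures convergence for all convex problems.

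\subsection{Constraints other than consensus}
Let $A_1=(1,1,1)^\top$, $A_2=(1,1,2)^\top$ and $A_3=(1,2,2)^\top$. It is shown in~\cite{CHYY} that, for every penalty, the three-block ADMM with zero cost and constraint $\sum_iA_ix_i=0$ has an iteration matrix with spectral radius larger than one.

Introduce a fourth block $z=(z_1,z_2,z_3)$, restricted to the subspace $z_1+z_2+z_3=0$, and impose $A_ix_i=z_i$ with multipliers $\theta_i$. Every constraint now joins two nodes of a star. The order $(x_1,x_2,x_3,z)$ of exact minimizations is the ordinary two-block ADMM, which converges.

Consider instead the fixed schedule $(x_1,z)^r(x_2,z)^r(x_3,z)^r$. As $r\to\infty$, its $i$-th group tends to the joint minimization in $(x_i,z)$. Up to a constant, the minimum of the augmented Lagrangian in $z$ is $\frac\rho6\norm{\sum_i(A_ix_i+\theta_i/\rho)}^2$. The limit cycle therefore acts on $(x_1,x_2,x_3,\frac13\sum_i\theta_i)$ as the three-block ADMM with penalty $\rho/3$. By continuity of the spectral radius, the method diverges from some starting point for all large $r$. Thus Theorem~\ref{thm:convex} does not follow from the single sweep case and the fact that additional updates decrease $\Lag$.

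\section{Conclusions}\label{sec:conclusions}
Every schedule of local updates on a convex network problem satisfies the proximal gradient inequality, in a metric that the costs do not affect. This allows a distributed method of multipliers to replace accurate minimization, and the network-wide test that certifies it, by a repetition rule between neighbors. The same inequality yields acceleration and convergence results for nonconvex costs and constraints.

Two questions remain open. One is whether the threshold in Theorem~\ref{thm:nonconvex}(a) can be chosen independently of the schedule. The other is whether part (b) extends to inequality constraints.

\begin{thebibliography}{99}\small
\bibitem{Rock} R.~T. Rockafellar, ``Augmented Lagrangians and applications of the proximal point algorithm in convex programming,'' \emph{Math. Oper. Res.}, vol.~1, 1976.
\bibitem{Bert} D.~P. Bertsekas, \emph{Constrained Optimization and Lagrange Multiplier Methods}. Academic Press, 1982.
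\bibitem{ASYMM} F.~Farina, A.~Garulli, A.~Giannitrapani, and G.~Notarstefano, ``A distributed asynchronous method of multipliers for constrained nonconvex optimization,'' \emph{Automatica}, vol.~103, 2019. arXiv:1806.05181.
\bibitem{JMX} D.~Jakoveti\'c, J.~M.~F. Moura, and J.~Xavier, ``Linear convergence rate of a class of distributed augmented Lagrangian algorithms,'' \emph{IEEE Trans. Automat. Control}, vol.~60, 2015.
\bibitem{CG} S.~Cipolla and J.~Gondzio, ``Random multi-block ADMM: an ALM based view for the QP case,'' arXiv:2012.09230.
\bibitem{CHYY} C.~Chen, B.~He, Y.~Ye, and X.~Yuan, ``The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent,'' \emph{Math. Program.}, vol.~155, 2016.
\bibitem{WO12} E.~Wei and A.~Ozdaglar, ``Distributed alternating direction method of multipliers,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2012.
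\bibitem{ZH} G.~Zhang and R.~Heusdens, ``Distributed optimization using the primal-dual method of multipliers,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~4, 2018.
\bibitem{BCN} K.~Bredies, E.~Chenchene, and E.~Naldi, ``Graph and distributed extensions of the Douglas--Rachford method,'' arXiv:2211.04782.
\bibitem{IBCH} F.~Iutzeler, P.~Bianchi, P.~Ciblat, and W.~Hachem, ``Asynchronous distributed optimization using a randomized alternating direction method of multipliers,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2013.
\bibitem{WO13} E.~Wei and A.~Ozdaglar, ``On the $O(1/k)$ convergence of asynchronous distributed alternating direction method of multipliers,'' arXiv:1307.8254.
\bibitem{WYLYS} T.~Wu, K.~Yuan, Q.~Ling, W.~Yin, and A.~H. Sayed, ``Decentralized consensus optimization with asynchrony and delays,'' arXiv:1612.00150.
\bibitem{TSS} Y.~Tian, Y.~Sun, and G.~Scutari, ``Asynchronous decentralized successive convex approximation,'' arXiv:1909.10144.
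\bibitem{WLMJ} X.~Wu, C.~Liu, S.~Magn\'usson, and M.~Johansson, ``Asynchronous distributed optimization with delay-free parameters,'' arXiv:2312.06508.
\bibitem{CT} I.~Csisz\'ar and G.~Tusn\'ady, ``Information geometry and alternating minimization procedures,'' \emph{Statistics and Decisions}, suppl.~1, 1984.
\bibitem{CP} A.~Chambolle and T.~Pock, ``A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions,'' \emph{SMAI J. Comput. Math.}, vol.~1, 2015.
\bibitem{LST} X.~Li, D.~Sun, and K.-C. Toh, ``A block symmetric Gauss--Seidel decomposition theorem for convex composite quadratic programming and its applications,'' \emph{Math. Program.}, vol.~175, 2019.
\bibitem{TN} B.~Touri and A.~Nedi\'c, ``Product of random stochastic matrices,'' \emph{IEEE Trans. Automat. Control}, vol.~59, 2014.
\bibitem{ZG} M.~Zamani and F.~Glineur, ``Exact convergence rate of the last iterate in subgradient methods,'' arXiv:2307.11134.
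\bibitem{BT} A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol.~2, 2009.
\end{thebibliography}

\section*{Appendix: Proof of Theorem~\ref{thm:nonconvex}}
Set $\epsilon=1/\rho$ and divide the multiplier iterates by $\rho$. The algorithm becomes the one with penalty $1$, stepsizes $1/L_i$ and cost $\epsilon f$. Its primal gradient is
\begin{equation}\label{eq:scaled}
\epsilon\nabla f(\x)+G'(\x)^\top\Pi(\theta+G(\x)).
\end{equation}
Let $D\succ0$ and $w_i^t$ be given by Theorem~\ref{thm:main} for unit edge weights. They depend neither on $\epsilon$ nor on the constraints. For a primal-dual deviation $z=(\xi,\omega)$, put $|z|^2=\norm\xi_D^2+\norm\omega^2$. Below, $C$ and the constants implicit in $O(\cdot)$ are independent of $\epsilon\in(0,1]$.

Let $B$ be the map $\x\mapsto[x_i-x_j]_{(i,j)\in\EE}$, and let $\Omega$ be the space of multiplier vectors whose $\nu$-part lies in the range of $B$. All multiplier increments belong to $\Omega$. Let $A$ be the Jacobian of the consensus constraints and of the active local constraints at a regular point. Then $A^\top$ is injective on $\Omega$. Indeed, summing the blocks of $A^\top\omega=0$ removes $\nu$, so the local multipliers vanish by regularity. Then $B^\top\nu=0$, and $\nu=0$ follows.

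\begin{lemma}\label{lem:model}
Let $A$ be as above, at a point where the stepsizes are admissible. Let $\hat K$ be a cone defined by the nonnegativity of some of the local multipliers, with projection $\hat\Pi$. Run one cycle with penalty $1$, cost $\ip{b}{\cdot}$, constraint map $A$ and cone $\hat K$, from $z=(\xi,\omega)$ with $\omega\in\hat K\cap\Omega$. If $\tilde z=(\tilde\xi,\tilde\omega)$ is the result, then
\[
|z|^2-|\tilde z|^2\ge2\kappa R^2+2\ip{b}{\tilde\xi},\qquad
\norm{\hat\Pi(A\xi)}\le CR,\qquad\norm\omega\le C(R+\norm b).
\]
The constants $\kappa>0$ and $C$ do not depend on $b$ or $z$. In case (b) they are uniform on $X$.
\end{lemma}

\begin{proof}
This problem is convex, and Assumption~\ref{asm:step} holds with $\ell_i=\norm{J_i}^2$ and some $\gamma>0$. The first bound is Lemma~\ref{lem:cycle} with $\bar\x=0$ and $\eta=0$.

The vector $\omega+A\tilde\xi-\tilde\omega$ lies in the polar cone of $\hat K$, and $\norm{\hat\Pi(\cdot)}$ is the distance from that cone. Hence $\norm{\hat\Pi(A\tilde\xi)}\le\norm{\tilde\omega-\omega}$. Since $\norm{\tilde\xi-\xi}\le CR$, the second bound follows.

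The gradient at $\tilde\xi$ is $b+A^\top\tilde\omega$. Its $i$-th block differs by $O(R)$ from the one used in any update of node $i$, which is itself $O(R)$. The injectivity of $A^\top$ on $\Omega$ gives the third bound. Uniformity on $X$ follows from compactness.
\end{proof}

\subsection*{Part (a)}
Adding a vector of $\ker B^\top$ to $\nu^\star$ gives another KKT multiplier and does not affect \eqref{eq:scaled}. So it can be assumed that the deviation $z=(\xi,\omega)$ from $(\one\otimes x^\star,\epsilon\theta^\star)$ has $\omega\in\Omega$. Near this point the inactive constraints do not enter \eqref{eq:scaled}, and their multipliers vanish after one cycle. They can be discarded.

Let $\hat K$ impose nonnegativity on the active inequalities whose KKT multiplier is zero. Then $\omega$ remains in $\hat K\cap\Omega$. Let $H$ be the block diagonal Hessian of $f+\ip{\theta^\star}{G}$ at $\one\otimes x^\star$. For fixed $\epsilon$, the gradient \eqref{eq:scaled} equals
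\[
\epsilon H\xi+A^\top\hat\Pi(\omega+A\xi)+o(|z|),
\]
and the multiplier step is $\omega\mapsto\hat\Pi(\omega+A\xi)+o(|z|)$. The leading terms are Lipschitz, so one cycle maps $z$ to $\mathcal T_\epsilon(z)+o(|z|)$. Here $\mathcal T_\epsilon$ is the cycle for the cost $\frac\epsilon2\ip{\cdot}{H\cdot}$, the constraint map $A$ and the cone $\hat K$. It suffices to prove that $|\mathcal T_\epsilon(z)|^2\le(1-\epsilon/C)|z|^2$ for small $\epsilon$.

The zeros of $\hat\Pi(A\xi)$ are the vectors $\one\otimes v$ with $v$ in the critical cone. By the second order condition and compactness of the unit sphere, there is $\sigma>0$ such that
\begin{equation}\label{eq:sosc}
\ip\xi{H\xi}\ge\sigma\norm\xi^2-C\norm{\hat\Pi(A\xi)}^2\qquad\text{for all }\xi.
\end{equation}
Given $z$, apply Lemma~\ref{lem:model} with $b=\epsilon H\xi$. Along that cycle, the gradients of the linear and of the quadratic cost differ by $O(\epsilon R)$. By induction on the steps, $|\mathcal T_\epsilon(z)-\tilde z|\le C\epsilon R$. Also, $|z|+|\tilde z|\le C(R+\norm\xi)$. Lemma~\ref{lem:model} and \eqref{eq:sosc} now give
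\[
|z|^2-|\mathcal T_\epsilon(z)|^2\ge2\kappa R^2+2\epsilon\sigma\norm\xi^2-C\epsilon R(R+\norm\xi).
\]
For small $\epsilon$, the right hand side is at least $\kappa R^2+\epsilon\sigma\norm\xi^2$, and hence at least $\epsilon|z|^2/C$. This proves (a).

\subsection*{Part (b)}
Let $\tau=\sum_iD_i$ and denote by $\bar\xi=\frac1\tau\sum_iD_i\xi_i$ the weighted mean. Suppose that the active nodes perform $\xi_i^t=\xi_i^{t-1}-((Q\xi^{t-1})_i+b_i^t)/L_i$, for arbitrary vectors $b_i^t$. Then \eqref{eq:back} gives $\sum_ip_i^t\xi_i^t=\sum_ip_i^{t-1}\xi_i^{t-1}-\sum_iw_i^tb_i^t$. Since $p_i^T=p_i^0=D_i$,
\begin{equation}\label{eq:mean}
\tau(\bar\xi^{\,T}-\bar\xi^{\,0})=-\sum_{t,i}w_i^tb_i^t,\qquad\text{where }\sum_tw_i^t=1\text{ for all }i.
\end{equation}

Near $X$, the feasible set is a $C^2$ manifold. At a point $a$ of it, let $P_a$ be the projection onto the tangent space, $r(a)=P_a\sum_i\nabla f_i(a)$, and $A_a=G'(\one\otimes a)$. The projection of $\nabla f(\one\otimes a)$ onto $\ker A_a$ is $\one\otimes r(a)/N$. So there is a unique $\vartheta(a)\in\Omega$, locally Lipschitz in $a$, with
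\[
\nabla f(\one\otimes a)+A_a^\top\vartheta(a)=\one\otimes r(a)/N.
\]
The state is represented as $(\one\otimes a+\xi,\ \epsilon\vartheta(a)+\omega)$, with $P_a\bar\xi=0$ and $\omega\in\Omega$. Initially $a=x_0$ and $|z|=O(\epsilon)$. Assume inductively that $a\in X$ and $|z|\le\delta$, where $\delta$ is a small constant.

Let $\mathcal M_a$ be the linear cycle of Lemma~\ref{lem:model} with $A=A_a$ and $b=0$. That lemma gives $\norm{A_a\xi}+\norm\omega\le CR$. Together with $P_a\bar\xi=0$, this implies $|z|\le CR$. Hence $|\mathcal M_az|\le\chi|z|$, with $\chi<1$ uniform on $X$.

Write $r=r(a)$ and $s=|z|+\epsilon\norm r$. During the true cycle all deviations are $O(s)$, and the gradient \eqref{eq:scaled} after step $t$ equals
\[
A_a^\top(\omega+A_a\xi^t)+\epsilon\,\one\otimes r/N+O(\epsilon s+s^2).
\]
When \eqref{eq:mean} is applied, the edge multipliers cancel because all nodes have the same total weight. The gradients of the local constraints are removed by $P_a$. So the result $z^+$ of the cycle, measured from the same base point, satisfies
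\[
z^+=\mathcal M_az+O(\epsilon\norm r+\epsilon s+s^2),\qquad
P_a\bar\xi^+=-\epsilon r/\tau+O(\epsilon s+s^2).
\]

Let $a'$ be a feasible point nearest to $a+\bar\xi^+$, so that $\norm{a'-a}=O(s)$. The component of $a'-a$ normal at $a$ is $O(s^2)$. The vector $a+\bar\xi^+-a'$ is normal at $a'$, so its component tangent at $a$ is also $O(s^2)$. Therefore
\[
a'-a=-\epsilon r/\tau+O(\epsilon s+s^2).
\]
The deviation $z'$ from the new base point satisfies $P_{a'}\bar\xi'=0$ and $z'=z^++O(\norm{a'-a})$. Recall that $r$ is bounded on $X$. For small $\delta$ and $\epsilon$, and with $\chi'=(1+\chi)/2$, it follows that
\[
|z'|\le\chi'|z|+C\epsilon\norm r,\qquad
\sum_if_i(a')\le\sum_if_i(a)-\frac\epsilon\tau\norm r^2+Cs^2.
\]
The first bound gives $|z'|\le\delta$ for small $\epsilon$, and also $|z'|^2\le\chi'|z|^2+C\epsilon^2\norm r^2$.

Choose first a large constant $M$ and then a small $\epsilon$. The function $\Psi=\sum_if_i(a)+M|z|^2$ then satisfies
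\[
\Psi'\le\Psi-|z|^2-\frac\epsilon{2\tau}\norm r^2.
\]
For small $\epsilon$ its initial value is at most $\sum_if_i(x_0)+1$. Hence $a'\in X$, which closes the induction. The iterates are therefore bounded, and $|z|^2+\norm{r(a)}^2$ is summable over the cycles. For fixed $\rho$, both KKT residuals are bounded by a multiple of $|z|+\norm{r(a)}$. This proves (b).\qed

\end{document}
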